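# Understanding the Role of the Reference Task in Estimated Task-Relatedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-relatedness, introduced by Mehra, Zhang and Hamm, explains transfer to a target task by comparing it with a reference task. The features of the two tasks are compared through a Wasserstein distance, which is computed from samples and minimized over linear maps. We ask how this estimate depends on the reference. For Gaussian-mixture targets with a shared covariance, we determine it to leading order for every covariance spectrum and every ratio of dimension to sample size below one. The reference sample may be deterministic. It only has to be incoherent and to fit the target's class means linearly. The answer does not involve the reference: it is a water-filling formula in the target's spectrum, with binary relative entropy in place of the usual logarithm. In particular, when the class means carry a small share of the variance, an independent copy of the target has the same estimated mismatch as pure noise. The main step is a sharp threshold below which shuffling the rows of a Gaussian matrix hides their correlations.

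## 1 Introduction

Transfer learning reuses a pre-trained encoder on new tasks, and it is useful to know in advance when this will work. Mehra, Zhang and Hamm [1] approach this problem through a *reference task*. They transform its class prior, labels and features to resemble those of the target. They then bound the target loss by the sum of a re-weighted reference loss, a label mismatch and a distribution mismatch. This sum is called *task-relatedness*.

In their main experiments the labels are matched by a bijection, so the label mismatch vanishes, and the reference loss does not involve the target. The whole comparison between the tasks is therefore carried by the distribution mismatch. Up to a fixed factor, this is the empirical Wasserstein distance between the two tasks, minimized over invertible linear maps of the reference features.

Some of their observations suggest that this term sees little of the reference. Semantically related reference classes improve the estimate only slightly, as does the correct label matching [1, App. C.1]. They also warn that a batch smaller than the feature dimension can be matched perfectly [1, App. D.3]. This leads to our question: *once the sample size exceeds the dimension, what does the estimated mismatch measure, and how does it depend on the reference?*

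There are two ways to fit the target without being related to it. The linear map can overfit, and the transport plan can choose a favorable matching. Each effect is classical when it acts alone. Together they form a random quadratic assignment problem, whose value we determine. With $n$ samples, $m$ samples per class, dimension $d=\gamma n$, and within-class target eigenvalues $\lambda_j$, the squared estimate is asymptotically

$$
\min\Big\{\sum_j\lambda_j\rho_j\;:\;\sum_j \mathrm{kl}(1-\gamma\,\|\,\rho_j)\le 2\log m\Big\},
$$

where $\mathrm{kl}$ is the binary relative entropy. Our main contributions are:

- We prove a finite-sample lower bound on the estimated mismatch that holds for every reference and every optimization algorithm (Theorem 1).
- We find the sharp threshold at which a shuffled Gaussian matrix starts to reveal its row covariance, when that covariance is built from an arbitrary incoherent projection (Theorem 2).
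- We deduce the formula above for all incoherent references that fit the class means, for both the type-1 and type-2 Wasserstein distances (Theorem 3). Searching over subexponentially many such references or label matchings does not change it.

## 2 Related Work

**Transferability estimation:** Conditional entropy between labels [2] and optimal transport between datasets [3] both precede task-relatedness [1]. Optimizing a transport cost over linear maps is also used to align embeddings [4]. Empirical Wasserstein distances are known to converge slowly in high dimension [5]. Such rates show that the estimate can be inaccurate, but they do not identify its value after a linear map has been fitted.

**Regression and matching with unknown permutations:** Least squares over all permutations overfits even with one covariate [6], and the minimax denoising rate of the multivariate problem was determined up to logarithms in [7]. Recovery and detection of a *planted* matching have been studied for Gaussian databases [8], shuffled regression [9, 10, 11], Procrustes matching [12, 13] and covariance alignment [14]. The closest sharp result is that of Wang and Hu [15], who find the recovery threshold for two Gaussian databases with unknown geometry when $d\asymp\sqrt{n\log n}$. Our two samples are independent, one of them is deterministic, and $d$ may be proportional to $n$. To our knowledge, the leading-order optimal cost in this proportional regime was not known for general spectra, even with a Gaussian reference.

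**Permutation mixtures and proof techniques:** Han and Niles-Weed [16] show that shuffled *independent* variables are close to i.i.d. In Theorem 2 the rows are dependent, and each carries information of order $\log m$. Our proof borrows four ideas: comparison with a planted model [17], Stein kernels [18], counting by small fingerprints [19], and conditioning on a low-entropy core so that the rest is spread [20]. At $\gamma=0$ our formula is classical reverse water-filling [21], and our treatment of $\gamma\to0$ adapts the soft-covering argument [22].

## 3 Analysis of the estimated distribution mismatch

**Problem setting and notations:** Both tasks have $K$ classes with $m\ge2$ samples each. We write $n=Km$, assume $d<n$, and put $\gamma=d/n$. As in the main experiments of [1], the classes are matched by a fixed bijection. We order the samples so that row $a$ has the same class in both tasks. Let $\mathcal G$ be the group of class-preserving permutations of $[n]$.

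The reference features form a fixed matrix $X\in\mathbb R^{n\times d}$ of rank $d$, with rows $x_a$. A random reference independent of the target is handled by conditioning. Let $P$ be the orthogonal projection onto the column space of $X$, and let $Q=I-P$.

The target features are the rows $z_a$ of $Z=M+N$. Row $a$ of $M$ is the mean $\mu_c$ of its class $c$, and the rows of $N$ are i.i.d. $\mathcal N(0,\Sigma)$. This is the standard model in which a linear classifier is Bayes optimal. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$, and we choose units so that $\operatorname{tr}\Sigma=1$.

The base distance of [1] forbids transport between classes. By Birkhoff's theorem, an optimal coupling is then given by an element of $\mathcal G$.

**Definition 1** (Estimated mismatch). For $p\in\{1,2\}$,

$$
\widehat W_p=\inf_{A\in GL_d}\ \min_{\pi\in\mathcal G}\Big(\frac1n\sum_a\|Ax_a-z_{\pi(a)}\|^p\Big)^{1/p}.
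$$

The optimal value of the sample problem in [1, Sec. 3.4], with only $A$ learned, is the reference loss plus $\tau\widehat W_1$. Here $\tau$ is their fixed Lipschitz parameter.

### 3.1 The water-filling function

Write $\mathrm{kl}(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, where the second term is zero if $x=1$.

**Definition 2** (Water-filling function). For $0\le\gamma<1$ and $\kappa\ge0$,

$$
F_\gamma(\kappa)=\min\Big\{\sum_j\lambda_j\rho_j:\ \rho_j\in(0,1-\gamma],\ \ \sum_j\mathrm{kl}(1-\gamma\|\rho_j)\le2\kappa\Big\}.
$$

The variable $\rho_j$ is the fraction of variance left unexplained in direction $j$. For $\kappa>0$, Lemma 1 in App. A.1 shows that the minimizer is $\rho_j=\rho(\theta\lambda_j)$, where

$$
\rho(u)=\frac{2(1-\gamma)}{1+u+\sqrt{(1-u)^2+4\gamma u}} \tag{1}
$$

and $\theta>0$ makes the constraint tight.

The two classical effects are boundary cases. The value $F_\gamma(0)=1-\gamma$ is the residual of least squares on noise, and $F_0$ is the Gaussian distortion-rate function.

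The combined effect can be much stronger than the product of the two. If $\Sigma$ has rank $r$ and equal nonzero eigenvalues, then

$$
F_0(\log m)=m^{-2/r},\qquad F_{1/2}(\log m)=\tfrac12\Big(1-\sqrt{1-m^{-4/r}}\Big). \tag{2}
$$

For $r=200$ and $m=100$, transport alone leaves $0.955$ of the variance and regression alone leaves $0.5$. Together they leave $0.352$.

### 3.2 A lower bound for every reference

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $\vartheta=(1-\gamma)/\max_aQ_{aa}$. For every reference and all class means, each of the bounds*

$$
\widehat W_2^{\,2}\ge(1-\varepsilon)F_\gamma(\log m),\qquad
\widehat W_1^{\,2}\ge\vartheta\,\frac{1-\varepsilon}{1+\varepsilon}\,F_\gamma\big(\log m+\log(e+e/\varepsilon)\big)
$$

*holds with probability at least $1-e^{-n\varepsilon^2/4}-(3/4)^n$. If $A$ is instead chosen independently of the target sample, the resulting distances satisfy the same bounds with $F_0$ in place of $F_\gamma$ and with $\vartheta=1$.*

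The factor $\vartheta$ lies in $[1-\gamma,1]$ and equals one when the leverage scores $P_{aa}$ are equal. The last statement covers evaluation on held-out data. Both bounds apply even when the reference is drawn from the target distribution itself.

### 3.3 Shuffling hides the reference

We now consider sequences of problems in which all parameters may vary with $n$. Define the *coherence* of the reference by

$$
\chi=\max_{a,b}\big|P_{ab}/\gamma-1_{a=b}\big|.
$$

**Assumption 1.** 1) $m\to\infty$. 2) $\chi\to0$.

Part 2 says that the whitened reference features have nearly equal lengths and are nearly orthogonal. It can be checked from the reference sample alone. It holds for Gaussian mixtures with arbitrary means and any nonsingular shared covariance once $K+\log n=o(d)$ (Lemma 5 in App. B).

To show that a good matching exists, we plant one. For $\rho_1,\dots,\rho_k\in(0,1-\gamma]$, put

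$$
C_j=\frac{1-\rho_j}{\gamma}P+\frac{\rho_j}{1-\gamma}Q .
$$

Let $U\in\mathbb R^{n\times k}$ have independent columns $U_j\sim\mathcal N(0,C_j)$. Regressing $U_j$ on the reference leaves $\mathbb E\|QU_j\|^2=n\rho_j$.

Draw $\sigma$ uniformly from $\mathcal G$, independently of $U$, and form $Y$ by moving row $a$ of $U$ to position $\sigma(a)$. For an $n\times n$ matrix $C$, define $C^\sigma$ by $C^\sigma_{\sigma(a)\sigma(b)}=C_{ab}$. The quantity

$$
q=\mathbb E\,\big\|\mathbb E[P^\sigma\mid Y]-\gamma I\big\|_F^2
$$

measures how much of the reference's geometry is visible in $Y$. It would equal $\gamma(1-\gamma)n$ if $\sigma$ were known.

**Theorem 2.** *Let Assumption 1 hold with $\gamma\to\gamma_0\in(0,1)$. Fix $\delta>0$ and let all $\rho_j\in[\delta,1-\gamma-\delta]$.*

1. *If $\sum_{j\le k}\mathrm{kl}(1-\gamma\|\rho_j)\le2(1-\delta)\log m$, then $q=o(n)$.*
2. *If $\sum_{j\le k}\mathrm{kl}(1-\gamma\|\rho_j)\ge2(1+\delta)\log m$, then $\liminf q/n>0$.*

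The correlations carry $\frac12\sum_j\mathrm{kl}(1-\gamma\|\rho_j)$ nats per row, while the shuffle carries about $\log m$. Theorem 2 shows that comparing these two numbers gives the exact threshold for every incoherent $P$. Below it, a Stein identity transfers the planted matching cost to an i.i.d. Gaussian sample.

### 3.4 The value of the estimated mismatch

It remains to account for the class means. Let

$$
\beta^2=\tfrac1n\|QM\|_F^2
$$

be the error of fitting them linearly from the reference features.

**Theorem 3.** *Under Assumption 1,*

$$
\sqrt{F_\gamma(\log m)}-o_{\mathbb P}(1)\ \le\ \widehat W_1\ \le\ \widehat W_2\ \le\ \sqrt{F_\gamma(\log m)+\beta^2}+o_{\mathbb P}(1).
$$

*In particular, if $\beta\to0$, then $\widehat W_1$ and $\widehat W_2$ both equal $\sqrt{F_\gamma(\log m)}+o_{\mathbb P}(1)$. If the $K$ largest eigenvalues of $\Sigma$ sum to $o(1)$, the last inequality is an equality for every $\beta$.*

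No condition is placed on $K$, on $\gamma\in(0,1)$, or, except in the last sentence, on the spectrum.

To interpret $\beta$, write $M=EM_T$, where $E\in\mathbb R^{n\times K}$ holds the one-hot labels and $M_T$ has rows $\mu_c$. Then

$$
\beta^2\le\min\Big\{\frac1K\sum_c\|\mu_c\|^2,\ \ \frac{\|QE\|_F^2}{n}\,\|M_T\|_{\rm op}^2\Big\}. \tag{3}
$$

The factor $\|QE\|_F^2/n$ is the training loss of a least-squares probe on the reference task. So $\beta$ is small if the class means carry little of the total variance. It is also small if $\|M_T\|_{\rm op}$ is bounded and the encoder solves the reference task well. Neither condition requires the two tasks to resemble each other.

## 4 Consequences for estimating task-relatedness

### 4.1 A copy of the target matches no better than noise

**Corollary 1.** *Suppose $K+\log n=o(d)$ and $\frac1K\sum_c\|\mu_c\|^2\to0$. Then $\widehat W_1=\sqrt{F_\gamma(\log m)}+o_{\mathbb P}(1)$ for every independent Gaussian-mixture reference with a nonsingular shared covariance. If also $\lambda_1\log n\to0$, the same holds for some reference distribution whose population mismatch is $1+o(1)$.*

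The first statement includes pure noise and, for nonsingular $\Sigma$, an independent copy of the target. The copy has population mismatch $0$, while $1+o(1)$ is the largest possible value, obtained by letting $A\to0$. The two extremes thus receive the same estimate.

### 4.2 Searching over references does not help

**Corollary 2.** *Let $m\to\infty$, and fix a family of $e^{o(n)}$ references whose largest coherence tends to zero. Then the inequalities of Theorem 3 hold simultaneously over the family, each reference with its own $\beta$.*

Relabeling the classes preserves coherence and the bound (3). Hence the corollary covers all $K!$ label matchings when $\log K=o(m)$. It also covers all choices of $K$ classes from a pool of $K_R$, provided $\log K_R=o(m)$ and the choices are uniformly incoherent. This is consistent with the small effects of class selection and label matching reported in [1].

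### 4.3 Effect of the assumptions

*Incoherence cannot be dropped.* Let $m$ be even and $d=n/2$, and let each of $d$ linearly independent reference vectors appear twice within a class. Then $Q^\pi$ takes at most $m^{n/2}$ values as $\pi$ ranges over $\mathcal G$. A union bound over these values in the proof of Theorem 1 gives $\widehat W_2^{\,2}\ge(1-\varepsilon)F_{1/2}(\frac12\log m+1)$ with high probability. For a flat spectrum of rank $r\asymp\log m$ and small $\varepsilon$, Eq. (2) shows that this exceeds $F_{1/2}(\log m)$ by a constant.

*At high effective rank, the target need not be Gaussian.* In that regime transport contributes nothing to leading order, and a simple argument applies.

**Proposition 1.** *Let the rows of $N$ be independent and centered, with laws depending only on the class, and let $\mathbb E\|N\|_F^2=n$. Suppose each law satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2\Lambda\,\mathbb E\|\nabla f\|^2$. Then, with probability at least $1-2(3/4)^n$,*

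$$
\Big|\widehat W_2-\sqrt{1-\gamma+\beta^2}\Big|\le\sqrt\chi+\sqrt{2\Lambda\log m}+\sqrt{\Lambda/n}.
$$

## 5 Conclusion

We determined the distribution mismatch that task-relatedness computes from samples. For Gaussian-mixture targets and incoherent references that fit the class means, it depends to leading order only on the target's spectrum, the dimension and the sample sizes. In this regime, leading-order differences in task-relatedness between references come from the reference loss alone. The value $\sqrt{F_\gamma(\log m)}$ can be computed by a one-dimensional search and gives a baseline against which a measured mismatch can be read.

**Limitations.** The sharp formula assumes a shared Gaussian covariance, equal class sizes and a bijective label map. It leaves room for lower-order differences between references. The upper bound concerns the global optimum over $A$, with no Lipschitz constraint on the transformed classifier, and we do not show that gradient descent reaches it. The lower bound applies to every algorithm. We have not tested the assumptions on real encoders.

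# Appendix

## A Proofs for Sec. 3

### A.1 Notation and preliminaries

Rotate the feature space so that $\Sigma$ is diagonal. The columns of $N$ are then $\sqrt{\lambda_j}\,g_j$, with $g_j$ i.i.d. $\mathcal N(0,I_n)$. Write $\Pi$ for the matrix of $\pi\in\mathcal G$, and note that $\Pi M=M$.

Invertible matrices are dense, so in Definition 1 we may let $XA^\top$ range over all matrices $V$ with $PV=V$. In particular,

$$
\widehat W_2^{\,2}=\min_{\pi\in\mathcal G}\tfrac1n\|Q(M+\Pi N)\|_F^2 .
$$

By the AM–GM inequality, $|\mathcal G|=(m!)^K\le(3m/4)^n$.

We use four standard facts about a standard Gaussian vector $g$.

- **(G1)** [23] An $L$-Lipschitz function of $g$ is sub-Gaussian with variance proxy $L^2$, and has variance at most $L^2$. The same holds with $\Lambda L^2$ under a product of laws with log-Sobolev constant $\Lambda$.
- **(G2)** [24] For smooth $\phi$ and $p\ge2$, $\|\phi(g)-\mathbb E\phi(g)\|_{L^p}\le2\sqrt p\,\big\|\,\|\nabla\phi(g)\|\,\big\|_{L^p}$.
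- **(G3)** [25] For $a_i\ge0$, $\mathbb P\big(\sum_i a_i(g_i^2-1)\le-2\|a\|_2\sqrt x\big)\le e^{-x}$.
- **(G4)** [26] Every law $\nu$ satisfies $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.

**Lemma 1.** *Let $\kappa>0$.*

*(i) For $c>0$ and $\delta\in(0,1)$, we have $F_\gamma((1-\delta)\kappa)\le F_\gamma(\kappa)+\delta$ and $F_\gamma(\kappa+c)\ge F_\gamma(\kappa)-c/\kappa$.*

*(ii) For some $\theta>0$, the minimum defining $F_\gamma(\kappa)$ is attained at $\rho_j=\rho(\theta\lambda_j)$, and the constraint is tight. The numbers $t_j=\theta\lambda_j\rho_j\in[0,1]$ satisfy $1-t_j+\theta\lambda_j=(1-\gamma)/\rho_j$. If $\gamma>0$, they also satisfy $1-t_j=\gamma/(1-\rho_j)$.*

*Proof.* The function $F_\gamma$ is the value of a convex program. It is therefore convex and nonincreasing, with values in $[0,1]$, which gives (i).

For $\gamma>0$, the strictly convex function $\rho\mapsto u\rho+\mathrm{kl}(1-\gamma\|\rho)$ is minimized where $1-\gamma-\rho=u\rho(1-\rho)$. This gives (1) and both identities. For $\gamma=0$, the minimizer on $(0,1]$ is $\min(1,1/u)$, which agrees with (1) and satisfies the first identity.

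As $\theta$ grows, $\sum_j\mathrm{kl}(1-\gamma\|\rho(\theta\lambda_j))$ moves continuously from $0$ to $\infty$. Choose $\theta$ so that it equals $2\kappa$. The resulting point minimizes the Lagrangian and makes the constraint tight, so it is optimal. ∎

### A.2 The lower bound (Sec. 3.2)

Fix $\kappa>0$, take $\theta,\rho_j,t_j$ from Lemma 1, and define

$$
\mathcal E=\Big\{\sum_jt_j\|g_j\|^2\ge(1-\varepsilon)n\theta F_\gamma(\kappa)\Big\}.
$$

Since $\sum_jt_j=\theta F_\gamma(\kappa)$, (G3) gives $\mathbb P(\mathcal E^c)\le e^{-n\varepsilon^2/4}$. The event $\mathcal E$ is invariant under permuting the rows of $N$.

**Lemma 2.** *Let $P$ be any orthogonal projection of rank $\gamma n$, with $0\le\gamma<1$, and let $M$ be any fixed matrix. Let $w\in(0,\infty)^n$ and $\bar w\ge\sum_aQ_{aa}w_a/((1-\gamma)n)$. Put*

$$
J_w=\min_{V=PV}\sum_a\frac{\|(M+N-V)_{a\cdot}\|^2}{w_a}.
$$

*Then $\mathbb P\big(\mathcal E\cap\{\bar wJ_w\le(1-\varepsilon)nF_\gamma(\kappa)\}\big)\le e^{-n\kappa}$.*

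*Proof.* Let the columns of $O$ be an orthonormal basis of $\ker P$. Weighted least squares gives $J_w=\sum_jZ_j^\top LZ_j$, where $Z_j$ is column $j$ of $M+N$ and

$$
L=O\,(O^\top\operatorname{diag}(w)\,O)^{-1}O^\top .
$$

The $(1-\gamma)n$ eigenvalues $\omega_i$ of $O^\top\operatorname{diag}(w)O$ have mean at most $\bar w$.

The function $(1-t_j)\|g_j\|^2+\theta\bar wZ_j^\top LZ_j$ is a nonnegative quadratic in $g_j$, with quadratic part $(1-t_j)I+\theta\lambda_j\bar wL$. Completing the square gives

$$
\begin{aligned}
\mathbb E\exp\Big(\tfrac12t_j\|g_j\|^2-\tfrac12\theta\bar wZ_j^\top LZ_j\Big)
&\le(1-t_j)^{-\gamma n/2}\prod_i\Big(1-t_j+\frac{\theta\lambda_j\bar w}{\omega_i}\Big)^{-1/2}\\
&\le(1-t_j)^{-\gamma n/2}(1-t_j+\theta\lambda_j)^{-(1-\gamma)n/2}\\
&=\exp\big(-\tfrac n2\mathrm{kl}(1-\gamma\|\rho_j)\big).
\end{aligned}
$$

The first factor is absent when $\gamma=0$. The second line is Jensen's inequality for the convex nonincreasing function $\omega\mapsto\log(a+b/\omega)$, with $a,b\ge0$. The third line is Lemma 1(ii).

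The product of these bounds over $j$ is $e^{-n\kappa}$. On the event in the lemma, the sum of the exponents on the left is nonnegative. Independence of the columns and Markov's inequality finish the proof. ∎

**Proof of Theorem 1.** For $\widehat W_2$, take $w_a=\bar w=1$ and $\kappa=\log m$. Apply Lemma 2 to $\Pi N$ and sum over $\pi\in\mathcal G$.

For $\widehat W_1$, take $\kappa=\log m+\log(e+e/\varepsilon)$ and define $r>0$ by $r^2=\vartheta\frac{1-\varepsilon}{1+\varepsilon}F_\gamma(\kappa)$. If $\widehat W_1<r$, then some $\pi$ and $V=PV$ give residual rows $e_a$ with $\sum_a\|e_a\|\le nr$. Let $w_a$ be the smallest multiple of $\varepsilon r$ strictly above $\|e_a\|$. Then

$$
\sum_aw_a\le(1+\varepsilon)nr,\qquad\sum_a\|e_a\|^2/w_a\le nr .
$$

Thus $\bar w=(1+\varepsilon)r/\vartheta$ is admissible, and $\bar wJ_w\le(1-\varepsilon)nF_\gamma(\kappa)$ with $\Pi N$ in place of $N$.

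There are at most $\binom{\lfloor n(1+1/\varepsilon)\rfloor}{n}\le(e+e/\varepsilon)^n$ possible vectors $w$. A union bound over $(\pi,w)$ gives $\mathbb P(\mathcal E\cap\{\widehat W_1<r\})\le(3/4)^n$.

If $A$ is independent of the target, condition on it. Then repeat both arguments with $P=0$ and with $M-XA^\top$ in place of $M$. ∎

### A.3 Shuffling hides the reference (Sec. 3.3)

The first lemma is the Stein-kernel interpolation identity (cf. [18]), written for Gaussian mixtures.

**Lemma 3.** *Let $C$ be a random positive definite matrix taking finitely many values, and let $Y\sim\mathcal N(0,C)$ given $C$. Put $\bar C=\mathbb E[C\mid Y]$. Let $V\sim\mathcal N(0,\Gamma)$ be independent of $(C,Y)$, with $\Gamma\succ0$, and let $Y_t=\sqrt t\,Y+\sqrt{1-t}\,V$. If $\phi$ is smooth and its derivatives up to order two grow at most polynomially, then*

$$
|\mathbb E\phi(Y)-\mathbb E\phi(V)|\le\sup_{0<t<1}\Big|\mathbb E\big\langle(\bar C-\Gamma)\Gamma^{-1}V,\nabla\phi(Y_t)\big\rangle\Big| .
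$$

*Proof.* Gaussian integration by parts in $Y$ given $C$, and in $V$, gives

$$
\frac{d}{dt}\mathbb E\phi(Y_t)=\tfrac12\mathbb E\langle C-\Gamma,\nabla^2\phi(Y_t)\rangle=\tfrac12\mathbb E\langle\bar C-\Gamma,\nabla^2\phi(Y_t)\rangle .
$$

Integrating by parts in $V$ given $Y$, this equals $\frac1{2\sqrt{1-t}}\mathbb E\langle(\bar C-\Gamma)\Gamma^{-1}V,\nabla\phi(Y_t)\rangle$. The weight $\frac1{2\sqrt{1-t}}$ integrates to one over $(0,1)$. ∎

The second lemma shows that a permutation which aligns two incoherent matrices on many rows can be described on most of those rows by a short fingerprint.

**Lemma 4.** *Let $\Delta,\Theta$ be $n\times n$ matrices with operator norm at most $1$ and entries at most $\chi$ in absolute value. Let $\alpha,\eta\in(0,1)$. For $\sigma\in\mathcal G$, put*

$$
s_a(\sigma)=\sum_b\Delta_{ab}\Theta_{\sigma(a)\sigma(b)},\qquad T(\sigma)=\{a:s_a(\sigma)>\alpha\}.
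$$

*There is a family $\mathcal C$ of at most $2^nm^{3\eta n}(1+4/(\eta\alpha)^2)^n$ partial maps from $[n]$ to $[n]$ with the following property. Every $\sigma\in\mathcal G$ extends a member of $\mathcal C$ whose domain contains all but at most $12\chi^2n/(\eta\alpha^2)$ elements of $T(\sigma)$.*

*Proof.* Given $I\subseteq[n]$ and the restriction $\sigma_I$, define the lists

$$
\mathcal L_a=\Big\{i:\sum_{b\in I}\Delta_{ab}\Theta_{i\sigma(b)}>\eta\alpha/2\Big\}.
$$

The sum is coordinate $i$ of $\Theta v$ for a vector $v$ of norm at most one. Hence $|\mathcal L_a|\le4/(\eta\alpha)^2$.

To form a member of $\mathcal C$, choose $I$ with $|I|\le3\eta n$ and a class-preserving injection $\sigma_I$. Then, for each $a$, either leave $a$ unassigned or map it into $\mathcal L_a$. This gives the stated count.

Now fix $\sigma$ and include each index in $I$ independently with probability $\eta$. For $a\in T(\sigma)$ and $i=\sigma(a)$, the sum has mean above $\eta\alpha$ and variance at most $\eta\chi^2$. By Chebyshev's inequality, $\mathbb P(\sigma(a)\notin\mathcal L_a)\le4\chi^2/(\eta\alpha^2)$. By Markov's inequality, with probability at least $1/3$ we have both $|I|\le3\eta n$ and at most $12\chi^2n/(\eta\alpha^2)$ such failures. ∎

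**Proof of Theorem 2.** Implicit constants depend on $\gamma_0$ and $\delta$, and in Step 3 also on $\alpha$. Put $\Delta=P-\gamma I$. Then $C_j=I+c_j\Delta$ with $0\le c_j\le1/\gamma$, and the eigenvalues of $C_j$ lie in $[\delta,1/\gamma]$. Write $\kappa=\frac12\sum_j\mathrm{kl}(1-\gamma\|\rho_j)$.

We first prove part 1. Pinsker's inequality gives $k\le\delta^{-2}\log m$. The plan is to condition on a set $S$ of indices outside which the posterior of $\sigma$ is spread, and then to show that $S$ is small.

*Step 1: posterior probabilities concentrate.* For $T\subseteq[n]$, let $\iota(T)$ be minus the logarithm of the posterior probability, given $Y$, of the realized restriction $\sigma_T$. Its mean is the conditional entropy $h(T)=H(\sigma_T\mid Y)$. If $f$ is the density of $U$, Bayes' rule gives

$$
\iota(T)=\log\sum_{\pi\in\mathcal G}f(\Pi U)-\log\sum_{\pi\in\mathcal G:\ \pi_T=\mathrm{id}}f(\Pi U).
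$$

Write $U_j=C_j^{1/2}\xi_j$, with $\xi$ standard Gaussian in $\mathbb R^{nk}$. The gradient in $\xi$ of each logarithm is a convex combination of the vectors $\nabla_\xi\log f(\Pi U)$, each of norm $O(\|\xi\|)$. Since $\big\|\|\xi\|\big\|_{L^n}\le\sqrt{nk+n}$, (G2) with $p=n$ gives $\|\iota(T)-h(T)\|_{L^n}=O(n\sqrt k)$.

Put $\Omega=\max_T|\iota(T)-h(T)|$. There are $2^n$ sets $T$, so

$$
\mathbb E\,\Omega\le\Big(\sum_T\mathbb E|\iota(T)-h(T)|^n\Big)^{1/n}=O(n\sqrt k)=o(n\log m). \tag{4}
$$

*Step 2: choice of $S$.* Let $S$ minimize $h(S)-\frac\delta2|S|\log m$. This set is deterministic. Comparing it with $\emptyset$ and with $S\cup T$ gives, for every $T$,

$$
h(S)\le\tfrac\delta2|S|\log m,\qquad h(S\cup T)-h(S)\ge\tfrac\delta2|T\setminus S|\log m. \tag{5}
$$

Let $\Delta_S$ agree with $\Delta$ on $S\times S$ and vanish elsewhere. Put $D=\Delta-\Delta_S$ and

$$
q_S=\mathbb E\big\|\mathbb E[D^\sigma\mid Y,\sigma_S]\big\|_F^2 .
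$$

*Step 3: $q_S=o(n)$.* Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(Y,\sigma_S)$. Then $\sigma'_S=\sigma_S$ and $q_S=\mathbb E\langle D^\sigma,D^{\sigma'}\rangle$.

Let $\Theta$ be $\Delta^{\sigma'}$ with the columns outside $\sigma'(S)$ halved. The pair $\Delta,\Theta$ satisfies the hypotheses of Lemma 4. By symmetry of $\Delta$,

$$
\langle D^\sigma,D^{\sigma'}\rangle=\sum_{a\notin S}\sum_b(1+1_{b\in S})\Delta_{ab}\Delta^{\sigma'}_{\sigma(a)\sigma(b)}=2\sum_{a\notin S}s_a(\sigma). \tag{6}
$$

Fix $\alpha\in(0,1)$ and take $\eta=\delta\alpha/24$. Lemma 4 gives a family $\mathcal C$, depending only on $\sigma'$, of size at most $e^{O(n)}m^{\delta\alpha n/8}$.

Call a partial map *rare* if, given $(Y,\sigma_S)$, the probability that $\sigma$ extends it is at most $m^{-\delta\alpha n/4}$. Condition on $(Y,\sigma_S,\sigma')$ and take a union bound. The probability that $\sigma$ extends a rare member of $\mathcal C$ is at most $e^{O(n)}m^{-\delta\alpha n/8}=o(1)$.

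Suppose now that $|T(\sigma)\setminus S|\ge2\alpha n$ and $\Omega\le\frac{\delta\alpha}8n\log m$. Since $\chi\to0$, for large $n$ the permutation $\sigma$ extends a member of $\mathcal C$ whose domain $T$ has $|T\setminus S|\ge\alpha n$. By (5), the conditional probability of this member is

$$
e^{\iota(S)-\iota(S\cup T)}\le e^{2\Omega}m^{-\delta\alpha n/2}\le m^{-\delta\alpha n/4},
$$

so it is rare. Together with (4), this shows that $\mathbb P(|T(\sigma)\setminus S|\ge2\alpha n)\to0$.

Since $|s_a|\le1$, Eq. (6) gives $q_S\le6\alpha n+o(n)$. As $\alpha$ was arbitrary, $q_S=o(n)$.

*Step 4: the information about $\sigma_S$.* We claim that every fixed set $S$ satisfies

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid\sigma_S)\,\|\,\mathcal N(0,I)\big)\le|S|\kappa+O(\chi nk)+O(k\sqrt{nq_S}). \tag{7}
$$

Condition on $\sigma_S$. The matrix $\Gamma=\bigoplus_j(I+c_j\Delta_S)^\sigma$ is then fixed, and by interlacing its eigenvalues lie in $[\delta,1/\gamma]$. Let $\phi$ be the log density of $\mathrm{Law}(Y\mid\sigma_S)$ relative to $\mathcal N(0,\Gamma)$.

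The density of $\mathcal N(0,\Gamma)$ relative to $\mathcal N(0,I)$ depends only on the rows in $\sigma(S)$. Those rows of $Y$ have exactly the law that they have under $\mathcal N(0,\Gamma)$. Hence the divergence in (7) equals

$$
\mathbb E[\phi(Y)\mid\sigma_S]+\sum_j\mathrm{KL}\big(\mathcal N(0,C_j[S])\,\|\,\mathcal N(0,I)\big),
$$

where $C_j[S]$ is the principal submatrix on $S$.

For the first term, apply Lemma 3 conditionally on $\sigma_S$. Jensen's inequality gives $\mathbb E\phi(V)\le0$. As in Step 1, $\|\nabla\phi(y)\|=O(\|y\|)$, and so $\mathbb E\|\nabla\phi(Y_t)\|^2=O(nk)$. Moreover,

$$
\bar C-\Gamma=\bigoplus_jc_j\,\mathbb E[D^\sigma\mid Y,\sigma_S].
$$

Since $V$ is independent of $Y$, we have $\mathbb E\|(\bar C-\Gamma)\Gamma^{-1}V\|^2=O(\mathbb E\|\bar C-\Gamma\|_F^2)$, which averages over $\sigma_S$ to $O(kq_S)$. By Cauchy–Schwarz, the first term has mean $O(k\sqrt{nq_S})$.

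For the second term, let $\psi(x)=x-1-\log x$, $\nu_+=(1-\rho_j)/\gamma$ and $\nu_-=\rho_j/(1-\gamma)$. The eigenvalues of $C_j[S]$ are $p_i\nu_++(1-p_i)\nu_-$, where $p_i\in[0,1]$ are those of $P[S]$. Also $|\sum_ip_i-\gamma|S||\le\chi n$. Convexity of $\psi$ bounds the $j$-th divergence by

$$
\tfrac12\sum_i\big[p_i\psi(\nu_+)+(1-p_i)\psi(\nu_-)\big]=\tfrac{|S|}2\,\mathrm{kl}(1-\gamma\|\rho_j)+O(\chi n).
$$

Summing over $j$ proves (7).

*Step 5: $S$ is small.* Return to the set $S$ of Step 2. Since $m!/(m-s)!\ge(m/e)^s$ for $0\le s\le m$, we have $H(\sigma_S)\ge|S|(\log m-1)$. The mutual information $H(\sigma_S)-h(S)$ is at most the left side of (7). By (5) and Step 3,

$$
|S|\big((1-\tfrac\delta2)\log m-1\big)\le(1-\delta)|S|\log m+o(n\log m).
$$

Thus $|S|=o(n)$. Finally, conditional Jensen gives

$$
q\le\mathbb E\big\|\mathbb E[\Delta^\sigma\mid Y,\sigma_S]\big\|_F^2=\|\Delta_S\|_F^2+q_S\le|S|+q_S=o(n).
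$$

*Part 2.* Discarding columns can only decrease $q$. We may therefore assume that $k=O(\log m)$ while still $\kappa\ge(1+\delta)\log m$. Then

$$
\mathrm{KL}(\mathrm{Law}(Y)\|\mathcal N(0,I))=n\kappa-I(\sigma;Y)\ge n\kappa-\log|\mathcal G|\ge\delta n\log m .
$$

Comparing with (7) for $S=\emptyset$, where $q_S=q$, gives $\liminf q/n>0$. ∎

### A.4 The value of the estimated mismatch (Sec. 3.4)

**Proof of Theorem 3.** The inequality $\widehat W_1\le\widehat W_2$ is Cauchy–Schwarz. Both quantities are $n^{-1/2}$-Lipschitz in $(g_j)_j$, so by (G1) they concentrate around their means. By passing to subsequences, we may assume $\gamma\to\gamma_0\in[0,1]$.

If $\gamma_0=1$, then $F_\gamma\le1-\gamma\to0$. The identity permutation gives $\mathbb E\widehat W_2^{\,2}\le\beta^2+1-\gamma$, and both bounds follow. Assume from now on that $\gamma_0<1$.

*Lower bound.* Assumption 1 gives $\vartheta\to1$. Apply Theorem 1 and Lemma 1(i), and then let $\varepsilon\to0$.

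*Reduction of the upper bound.* Fix $0<\delta<(1-\gamma_0)/3$. Let $\rho^*$ be the minimizer for $F_\gamma((1-\delta)\log m)$ from Lemma 1. It is nondecreasing in $j$, so the indices with $\rho_j^*\le1-\gamma-\delta$ form an initial segment $\{1,\dots,k\}$.

For $j\le k$, put $\rho_j=\max(\rho^*_j,\delta)$. These numbers lie in $[\delta,1-\gamma-\delta]$ and satisfy

$$
\sum_{j\le k}\mathrm{kl}(1-\gamma\|\rho_j)\le2(1-\delta)\log m. \tag{8}
$$

For $y\in\mathbb R^{n\times k}$ with columns $y_j$, define

$$
|y|_\lambda^2=\frac1n\sum_{j\le k}\lambda_j\|y_j\|^2,\qquad\Phi(y)=\min_{\pi\in\mathcal G}|Q\Pi y|_\lambda .
$$

The function $\Phi$ is $\mathcal G$-invariant and $1$-Lipschitz for $|\cdot|_\lambda$. With $g=(g_1,\dots,g_k)$, we prove below that

$$
\mathbb E\Phi(g)\le\Big(\sum_{j\le k}\lambda_j\rho_j\Big)^{1/2}+o(1). \tag{9}
$$

Assume (9) for now. Let $\hat\pi$ be the first minimizer in $\Phi(g)$ under a fixed ordering of $\mathcal G$. It is independent of $(g_j)_{j>k}$. It is also unchanged by $N\mapsto-N$, so $\mathbb E\langle QM,\hat\Pi N\rangle=0$. Using $\operatorname{Var}\Phi(g)\le1/n$ and Lemma 1(i),

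$$
\begin{aligned}
\mathbb E\widehat W_2^{\,2}&\le\beta^2+\mathbb E\Phi(g)^2+(1-\gamma)\sum_{j>k}\lambda_j\\
&\le\beta^2+\sum_j\lambda_j(\rho_j^*+\delta)+o(1)\\
&\le\beta^2+F_\gamma(\log m)+2\delta+o(1).
\end{aligned}
$$

Letting $\delta\to0$ proves the upper bound.

*Proof of (9) when $\gamma_0>0$.* Take $U$ and $Y$ as in Sec. 3.3. Then $\mathbb E\Phi(Y)^2\le\mathbb E|QU|_\lambda^2=\sum_{j\le k}\lambda_j\rho_j$.

Apply Lemma 3 with $\Gamma=I$ to Gaussian mollifications of $\Phi$. These have the same Lipschitz bound and converge uniformly to $\Phi$. We obtain

$$
|\mathbb E\Phi(Y)-\mathbb E\Phi(g)|\le\mathbb E|(\bar C-I)V|_\lambda\le\Big(\frac qn\sum_{j\le k}\lambda_jc_j^2\Big)^{1/2}=o(1),
$$

where the last step is (8) and Theorem 2.

*Proof of (9) when $\gamma_0=0$.* Here the matrices $C_j$ are no longer bounded, so we plant differently. Let $\xi_j,\zeta_j$ be independent standard Gaussian vectors in $\mathbb R^n$, and set

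$$
v_{aj}=\frac{(P\xi_j)_a}{\sqrt{P_{aa}}},\qquad U_j=\sqrt{1-\rho_j}\,v_j+\sqrt{\rho_j}\,\zeta_j .
$$

Each $v_{aj}$ is standard normal. For $a\ne b$ and large $n$, the correlation $r_{ab}$ of $v_{aj}$ and $v_{bj}$ satisfies $|r_{ab}|\le2\chi\le\frac12$. Also

$$
\mathbb E\|Qv_j\|^2\le\mathbb E\|v_j-P\xi_j/\sqrt\gamma\|^2\le n\chi^2.
$$

Let $Y$ be $U$ with its rows shuffled by an independent uniform element of $\mathcal G$. Then $\mathbb E\Phi(Y)^2\le\sum_{j\le k}\lambda_j\rho_j+\chi^2$.

Uniformly for $\rho\in[\delta,1-\delta]$, we have $\mathrm{kl}(1-\gamma\|\rho)=(1+o(1))\log(1/\rho)$. So (8) gives, for large $n$,

$$
\tfrac12\sum_{j\le k}\log(1/\rho_j)\le(1-\tfrac\delta2)\log m. \tag{10}
$$

Let $\mathcal D_l$ be the divergence of the first $l$ columns of $Y$ from the standard Gaussian. We show that $\mathcal D_l=o(nl)$, uniformly in $1\le l\le k$.

Reveal the rows of $Y$ in order. By the chain rule and convexity, we may bound the contribution of each row after conditioning also on $v$ and on the source indices of the earlier rows. Let $\mathcal U$ be the set of unused source indices in the current class. Let $L_b$ be the density, relative to $\mathcal N(0,I_l)$, of the first $l$ entries of row $b$ of $U$ given $v$. The contribution is then at most

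$$
\mathbb E\log\Big(\frac1{|\mathcal U|}\sum_{b\in\mathcal U}L_b(y)\Big),
$$

where $a$ is uniform in $\mathcal U$ and $y=(U_{aj})_{j\le l}$. The pair $(\mathcal U,a)$ is independent of $(v,\zeta)$.

Condition on $\mathcal U$, $a$, $(v_{aj})_j$ and $y$. For $b\ne a$, put $r_j=r_{ab}\sqrt{1-\rho_j}$. The conditional mean of $L_b(y)$ is the density of $\bigotimes_j\mathcal N(r_jv_{aj},1-r_j^2)$ relative to $\mathcal N(0,I_l)$, evaluated at $y$. Its logarithm is at most

$$
\sum_{j\le l}\big(r_j^2+|r_jv_{aj}y_j|\big)\le2\chi\sum_{j\le l}(1+|v_{aj}y_j|).
$$

The right side is nonnegative, does not depend on $b$, and has mean at most $4\chi l$. By Jensen's inequality, the contribution of the row is at most

$$
4\chi l+\mathbb E\log\big(1+L_a(y)/|\mathcal U|\big). \tag{11}
$$

We have $\log L_a(y)=\frac12\sum_{j\le l}\log(1/\rho_j)+\Psi$, where $\Psi=\frac12\sum_{j\le l}(y_j^2-\zeta_{aj}^2)$ has mean zero and variance at most $l$. Put $x=\frac\delta4\log m$. If $|\mathcal U|\ge m^{1-\delta/4}$, then (10) bounds the expectation in (11) by

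$$
\mathbb E\log(1+e^{\Psi-x})\le e^{-x/2}+\mathbb E\big[(1+\Psi)1_{\Psi>x/2}\big]\le e^{-x/2}+l\Big(\frac4{x^2}+\frac2x\Big)=o(l).
$$

The remaining rows form a fraction at most $m^{-\delta/4}$ of all rows, and for them (11) is $O(l)$. Hence $\mathcal D_l\le\epsilon_nnl$ for all $l\le k$, with $\epsilon_n\to0$.

Now couple $Y$ with $g$ one column at a time, applying (G4) to the law of $Y_j$ given the earlier columns. This gives $\mathbb E\|Y_j-g_j\|^2\le2(\mathcal D_j-\mathcal D_{j-1})$, with $\mathcal D_0=0$. Since the $\lambda_j$ are nonincreasing, summation by parts yields

$$
\mathbb E|Y-g|_\lambda^2\le\frac2n\Big(\lambda_k\mathcal D_k+\sum_{l<k}(\lambda_l-\lambda_{l+1})\mathcal D_l\Big)\le2\epsilon_n\sum_{j\le k}\lambda_j=o(1).
$$

The Lipschitz property of $\Phi$ gives (9).

*The last claim of the theorem.* Let $P_\mu$ project $\mathbb R^d$ onto the span of the class means. For every $\pi$,

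$$
\tfrac1n|\langle QM,\Pi N\rangle|\le\beta\,\|NP_\mu\|_F/\sqrt n .
$$

The mean of $\|NP_\mu\|_F^2/n$ is at most the sum of the $K$ largest eigenvalues, so the right side is $\beta\cdot o_{\mathbb P}(1)$. Theorem 1 with $M=0$ gives $\min_\pi\|Q\Pi N\|_F^2/n\ge F_\gamma(\log m)-o_{\mathbb P}(1)$. Therefore

$$
\widehat W_2^{\,2}\ge\beta^2+F_\gamma(\log m)-(1+\beta)\,o_{\mathbb P}(1),
$$

and taking square roots matches the upper bound. ∎

## B Proofs for Sec. 4

**Lemma 5.** *Let $X=EM_R+\Xi\Sigma_R^{1/2}$, where $M_R\in\mathbb R^{K\times d}$ is arbitrary, $\Sigma_R\succ0$, and $\Xi$ has i.i.d. standard normal entries. If $K+\log n=o(d)$, then $m\to\infty$ and $\chi\to0$ in probability.*

*Proof.* First, $1/m=K/n=o(\gamma)$. Let $\mathcal V_-$ be the image under $\Xi$ of a fixed $(d-K)$-dimensional subspace of $\ker(M_R\Sigma_R^{-1/2})$, and let $\mathcal V_+=\operatorname{col}E+\operatorname{col}\Xi$. Then $\mathcal V_-\subseteq\operatorname{col}X\subseteq\mathcal V_+$, so the corresponding projections satisfy $P_-\preceq P\preceq P_+$.

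The space $\mathcal V_-$ is uniformly random of dimension $d-K$. The space $\mathcal V_+$ is the sum of $\operatorname{col}E$ and a uniformly random subspace of $(\operatorname{col}E)^\perp$ of dimension $\min(d,n-K)$.

For $\epsilon\in(0,1)$, the squared projection of a fixed vector on a uniformly random $r$-dimensional subspace is within a factor $1\pm\epsilon$ of its mean, except with probability $2e^{-c\epsilon^2r}$ [27]. Apply this to the standard basis vectors and their pairwise sums for $\mathcal V_-$, and to the projections of the basis vectors on $(\operatorname{col}E)^\perp$ for $\mathcal V_+$. With probability tending to one, uniformly in $a$ and $b$,

$$
(P_-)_{ab}=\gamma1_{a=b}+o(\gamma),\qquad(P_+)_{aa}\le1/m+(1+o(1))\gamma .
$$

The positive semidefinite matrix $P-P_-$ thus has diagonal entries $o(\gamma)$, and so all its entries are $o(\gamma)$. ∎

**Proof of Corollary 1.** The first statement follows from Lemma 5, Eq. (3) and Theorem 3.

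For the second, draw $n^3$ standard Gaussian atoms for each class, and let that class be uniform on its atoms. A sample of size $n$ repeats an atom with probability at most $1/n$. Otherwise, averaged over the atoms, it is a standard Gaussian sample. By Lemma 5, some fixed choice of atoms gives samples of rank $d$ with $\chi=o(1)$, with probability tending to one. Theorem 3 then applies.

Under any $A$, each reference class is supported on at most $n^3$ points. Let $z$ be drawn from a target class and let $u$ be fixed. By (G1), $\|z-u\|$ has mean at least $\sqrt{1-\lambda_1}$ and variance proxy $\lambda_1$. The expected distance from $z$ to the nearest of $n^3$ points is therefore at least

$$
\sqrt{1-\lambda_1}-\sqrt{6\lambda_1\log n}=1-o(1).
$$

This bounds the population mismatch from below. Letting $A\to0$ bounds it above by $1+o(1)$. ∎

**Proof of Corollary 2.** Theorem 3 holds along every sequence of references chosen from the family, and the variances are at most $1/n$. Its inequalities therefore hold for the means $\mathbb E\widehat W_p$, uniformly over the family. By (G1), $\mathbb P(|\widehat W_p-\mathbb E\widehat W_p|>t)\le2e^{-nt^2/2}$ for each reference. A union bound finishes the proof. ∎

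**Proof of Proposition 1.** For fixed $\pi$, let $f_\pi=\|Q(M+\Pi N)\|_F/\sqrt n$. The rows of $N$ are independent and centered, and $\pi$ preserves classes. Hence

$$
\mathbb Ef_\pi^2=\beta^2+\frac1n\sum_aQ_{aa}\,\mathbb E\|N_{a\cdot}\|^2,
$$

which is within $\chi$ of $\beta^2+1-\gamma$. By (G1), $\operatorname{Var}f_\pi\le\Lambda/n$ and

$$
\mathbb P\big(|f_\pi-\mathbb Ef_\pi|>\sqrt{2\Lambda\log m}\big)\le2m^{-n}.
$$

Take a union bound over $\mathcal G$ and use $\widehat W_2=\min_\pi f_\pi$. ∎
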